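# How Collinear Can Text Terms Be? Dimension-Free Eigenvalue Bounds for Vector Space Models Under Random Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Text regression often uses the presence of words and phrases as predictors. Phrases overlap and contain one another, so these predictors can be strongly dependent. In this article, we ask how close to collinear they can be. We fix an arbitrary text and mask its words at random, so that a retained word is followed by a masked one with probability $\tau$, and a masked word by another with probability $\eta$, where $0<\tau\le\eta\le1/2$. We prove that the correlation matrix, over the mask, of the indicators of all contiguous phrases has smallest eigenvalue at least $\tau^3\eta/384$. The bound does not involve the vocabulary, the length of the text, or the length of the phrases. For fixed $\eta$ and unrestricted phrase length, the order $\tau^3$ is attained. For independent masking ($\eta=\tau$), we find the exact supremum of the largest eigenvalue and locate the worst smallest eigenvalue between the orders $\tau^4$ and $\tau^3$. As an application, a thresholded LASSO recovers a sparse phrase model from any masked corpus, provided that the relevant terms have enough signal and enough variation under the mask.

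**KEY WORDS:** Multicollinearity; Restricted eigenvalue; Smoothed analysis; Text mining; Vector space models.

## 1. INTRODUCTION

Consumer reviews, product descriptions and other documents are now routinely used to explain numerical outcomes. A vector space model turns a document into a vector by recording which terms it contains. Allowing phrases as terms preserves word order, at the price of a very large dictionary. Wang, Liu, and Wang (2021) studied the linear regression of a response on such indicators. They screened phrases sequentially by length and refined the result by backward elimination.

A phrase dictionary is also highly redundant. Every document containing ⟨battery durable⟩ contains ⟨battery⟩ and ⟨durable⟩, and two of the three simulation settings of Wang, Liu, and Wang (2021) are built around this kind of dependence. Their theory concerns correlations with the response and leaves the dependence among the terms unexamined. Yet this dependence governs any joint fit. The theory of forward regression (Wang 2009) assumes bounds on the eigenvalues of the predictor covariance. Standard rates for the LASSO (Bickel, Ritov, and Tsybakov 2009) assume a restricted eigenvalue condition, which is NP-hard to check (Dobriban and Fan 2016). One might expect such conditions to fail for phrases, and to fail more badly as documents and phrases get longer.

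In this article, we ask how collinear the term indicators can be. Without any randomness they can be perfectly collinear, since two words may occur only inside one fixed expression. We therefore follow the idea of smoothed analysis (Spielman and Teng 2004). The text is arbitrary, but a small random fraction of its words is replaced by a symbol outside the dictionary. This is a simple model of misspellings, rare synonyms and segmentation errors. Similar masks are applied deliberately in word dropout (Iyyer et al. 2015) and span masking (Joshi et al. 2020).

Three lines of earlier work are related. The first derives covariances of word counts in independent or Markov text (Reinert, Schbath, and Waterman 2000). Even-Zohar, Lakrec, and Tessler (2021) diagonalized the covariance of subsequence counts in random text. These results concern counts, a specified source, and patterns of fixed length.

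The second obtains good conditioning from random perturbations. Gaussian noise added to each predictor does so (Sivakumar, Wu, and Banerjee 2020), as does a random linear map applied to a matrix of large stable rank (Kasiviswanathan and Rudelson 2018). Independent dropout of each predictor gives a ridge penalty (Wager, Wang, and Liang 2013). Bhaskara et al. (2022) treated polynomials of fixed degree in continuously perturbed vectors. None of these results covers masked words. A text of $N$ words receives only $N$ random bits, while it has up to $N(N+1)/2$ indicators, which are Boolean functions of unbounded degree.

The third is combinatorial. Björner (1993) computed the Möbius function of the substring order; see also Willenbring (2011). His formula inverts the incidence matrix of terms and documents, but does not bound a variance.

We show that masking alone keeps the whole dictionary away from collinearity. For a Markov mask with rates $0<\tau\le\eta\le1/2$, the smallest eigenvalue is at least $\tau^3\eta/384$ for every text. For fixed $\eta$, this is the exact worst-case order when phrase length is unrestricted. To our knowledge, no earlier bound for phrase indicators is uniform over texts. The proof uses the recursion behind Björner's formula, which passes from a phrase to a shorter one that both begins and ends it. It also uses a path comparison in the style of Diaconis and Saloff-Coste (1993).

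Section 2 introduces the model and states the bounds. Section 3 gives examples that show their sharpness and their limits. Section 4 applies them to term selection, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2. EIGENVALUE BOUNDS FOR TERM INDICATORS

### 2.1. Model and Notations

Let $\mathcal W$ be a set of words. A *term* $u$ is a nonempty finite sequence of words, with length $|u|$. We write $u\subset\mathcal S$ if $u$ appears contiguously in the document $\mathcal S$.

Fix a text $x=x_1\cdots x_N$. A *mask* is a sequence of variables $Z_t\in\{0,1\}$. The observed document $\mathcal S$ has $x_t$ in position $t$ if $Z_t=1$, and a symbol $\star\notin\mathcal W$ if $Z_t=0$. A masked word thus keeps its place and interrupts every phrase passing through it. An occurrence of $u$ in $x$ is *intact* if none of its positions is masked. The predictor
$$X_u=\mathcal I(u\subset\mathcal S)$$
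indicates that $u$ has at least one intact occurrence. We need one condition.

**(A1)** The mask $(Z_t)_{t\in\mathbb Z}$ is a stationary Markov chain with
$$\Pr(Z_{t+1}=0\mid Z_t=1)=\tau,\qquad \Pr(Z_{t+1}=0\mid Z_t=0)=\eta,\qquad 0<\tau\le\eta\le1/2.$$

The case $\eta=\tau$ is independent masking. When $\eta>\tau$, masked words come in short bursts. In both cases $\tau\le\Pr(Z_t=0)\le\min(2\tau,1/2)$. Throughout, we write
$$\theta=1-\tau,\qquad \rho=\sqrt\theta,\qquad K=\frac{1+\rho}{1-\rho}\le\frac4\tau,\qquad \lambda_0=\frac{\tau^3\eta}{384}.$$

If $u$ does not occur in $x$, then $X_u=0$. Otherwise $X_u$ has positive variance. Let $\Gamma_q(x)$ be the correlation matrix of the $X_u$ over all distinct terms of $x$ with $|u|\le q$. We allow $q=\infty$.

### 2.2. Bounds That Hold for Every Text

**Theorem 1.** *Under (A1), for every text $x$ and all real coefficients $\beta_u$,*
$$\operatorname{var}\Big(\sum_u\beta_uX_u\Big)\ \ge\ \lambda_0\sum_u\beta_u^2\operatorname{var}(X_u).\tag{1}$$
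*Equivalently, $\lambda_{\min}\{\Gamma_q(x)\}\ge\tau^3\eta/384$ for every $q$.*

No sparsity is required in (1). In particular, regressing one indicator on all the others leaves at least a fraction $\lambda_0$ of its variance unexplained. The next result shows that the power of $\tau$ is correct.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $\tau,\eta$ in (A1), some text $x$ with two distinct words and length at most $1/\tau+4$ satisfies $\lambda_{\min}\{\Gamma_\infty(x)\}\le C\tau^3$.*

For fixed $\eta$, Theorems 1 and 2 give
$$\inf_x\lambda_{\min}\{\Gamma_\infty(x)\}\asymp\tau^3\qquad(\tau\to0).$$
For independent masking, we can refine the lower bound and control the other end of the spectrum.

**Theorem 3.** *Under (A1) with $\eta=\tau$, for every $x$ and $q$,*
$$\frac{\tau^4}{384(1-\theta^q)}\ \le\ \lambda_{\min}\{\Gamma_q(x)\}\ \le\ \lambda_{\max}\{\Gamma_q(x)\}\ \le\ K^2 .$$
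*Moreover, the supremum of $\lambda_{\max}\{\Gamma_\infty(x)\}$ over all texts and vocabularies equals $K^2$.*

The lower bound is at least $\tau^3/(384q)$, and the upper bound is at most $16/\tau^2$.

These results transfer to a random text $x$ with any distribution, provided it is independent of the mask. For any finite dictionary, the conditional variance formula and (1) give
$$\operatorname{cov}\{(X_u)_u\}\succeq\lambda_0\operatorname{diag}\big[E\{\operatorname{var}(X_u\mid x)\}\big].\tag{2}$$
The right side involves only the variance created by the mask. This is comparable to the total variance when phrase length and repetition are bounded. Indeed, suppose that $|u|\le q$ and that $u$ occurs in $x$ between 1 and $\nu$ times. One given occurrence is intact with probability at least $\theta^{q-1}/2$. By Lemma 1(a) in Appendix A, all occurrences are broken with probability at least $(\tau/2)^\nu$. Hence
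$$\operatorname{var}(X_u\mid x)\ge\theta^{q-1}(\tau/2)^\nu/2.\tag{3}$$
Also $\operatorname{var}(X_u)\le\Pr(u\subset x)$. So if no word appears more than $\nu$ times in a text, the ordinary population correlation matrix of the terms of length at most $q$ has smallest eigenvalue at least $\lambda_0\theta^{q-1}(\tau/2)^\nu/2$.

## 3. EXAMPLES

**Example 1 (A repeated word).** Let $x=aba$, as in ⟨Tom loves Tom⟩, with independent masking. Checking the eight masks shows that
$$1-X_a-X_b+X_{ab}+X_{ba}-X_{aba}=\mathcal I(Z_1=Z_2=Z_3=0).$$
The right side has variance at most $\tau^3$, whereas $\operatorname{var}(X_b)=\tau\theta$. Thus $\lambda_{\min}\{\Gamma_3(x)\}\le2\tau^2$. Even for three words, the smallest eigenvalue can be much smaller than the masking rate.

**Example 2 (A padded review).** The text in Theorem 2 is ⟨very good very good … very good⟩, with about $1/\tau$ words. We give its long phrases coefficients of size about $1/\tau$, with signs that alternate with the length. These cancel so that the linear combination never exceeds 1 in absolute value, while the sum on the right of (1) has order $\tau^{-3}$. Appendix B gives the calculation.

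**Example 3 (Contiguity is needed).** Let $x$ consist of $a$ followed by $N-1$ copies of $b$. The correlation of $X_a$ with the co-occurrence indicator $X_aX_b$ tends to one as $N\to\infty$. Theorem 1 therefore fails for dictionaries that include co-occurrences at arbitrary distance.

**Example 4 (The text must not react to the mask).** Suppose that a writer starts with $a$ and stops if it is masked. Otherwise the writer repeats $b$ until one copy is retained. Every written word is masked with probability $\tau$ given the past, yet $X_a=X_b$.

## 4. APPLICATION TO TERM SELECTION

Let $x^{(1)},\dots,x^{(n)}$ be arbitrary fixed texts. They are masked independently of one another, each according to (A1), giving documents $\mathcal S_1,\dots,\mathcal S_n$. Fix a dictionary of $p$ terms and put $X_{iu}=\mathcal I(u\subset\mathcal S_i)$. The model of Wang, Liu, and Wang (2021) is
$$Y_i=\beta_0+\sum_u\beta_uX_{iu}+\varepsilon_i.\tag{4}$$
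Let $\mathcal F_1=\{u:\beta_u\ne0\}$ have size $s\ge1$, and define
$$v_u=n^{-1}\sum_i\operatorname{var}(X_{iu}),\qquad v=\min_{u\in\mathcal F_1}v_u .$$
By (3), $v_u\ge\pi\tau\theta^{|u|-1}/4$ if a fraction $\pi$ of the texts contain $u$ exactly once. We impose a standard condition on the errors.

**(A2)** The $\varepsilon_i$ are independent of one another and of the masks, and $E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all real $t$, where $\sigma>0$.

For $\alpha\in(0,1)$, put $\epsilon_n=\{\log(2p/\alpha)/n\}^{1/2}$ and $\mu=\sqrt2\,\sigma\epsilon_n$. Let $\hat\beta$ be the slope vector of any minimizer of
$$\frac1{2n}\sum_i\Big(Y_i-b_0-\sum_ub_uX_{iu}\Big)^2+\mu\sum_u|b_u|.$$

**Theorem 4.** *Assume (A1), (A2), (4), and $96s\epsilon_n\le\lambda_0v$. Put $\xi=34\sigma s\epsilon_n/(\lambda_0v)$. With probability at least $1-2\alpha$, we have $\|\hat\beta-\beta\|_1\le\xi$. If also $\min_{u\in\mathcal F_1}|\beta_u|>2\xi$, then on the same event $\{u:|\hat\beta_u|>\xi\}=\mathcal F_1$.*

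Once Theorem 1 is available, this follows by the usual LASSO argument. Suppose that $\tau,\eta,\sigma$ are fixed, and that $v$ and the nonzero $|\beta_u|$ are bounded below. Then selection is consistent when $s^2\log p=o(n)$, with $\alpha\to0$ slowly enough. Nothing is assumed about the irrelevant terms, and only terms that occur in the corpus enter the computation.

The words of a relevant phrase need not be correlated with the response. For instance, let half of the texts be ⟨Tom loves Jerry⟩ and half be ⟨Jerry loves Tom⟩, with coefficients $1$ and $-1$ on these two phrases. Every single word is then uncorrelated with the response, so a search that grows phrases from marginally correlated words has no signal to start from. Theorem 4 still applies.

The bounds also describe word dropout on a given corpus. Hold the responses fixed, and average the squared error loss over independent word masks. The result is the loss for the mean design plus the penalty $\sum_i\operatorname{var}(\sum_ub_uX_{iu})$. By Theorem 3, this penalty lies between $\tau^4/384$ and $16/\tau^2$ times the ridge penalty $n\sum_uv_ub_u^2$. Thus the link between dropout and ridge regression (Wager, Wang, and Liang 2013) persists, up to factors depending only on $\tau$, when words are dropped and phrases are the predictors.

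## 5. CONCLUDING REMARKS

In this article, we have bounded the collinearity of phrase indicators under a random mask, uniformly over texts. For bursts with a fixed continuation probability and unrestricted phrase length, the worst smallest eigenvalue has order exactly $\tau^3$.

For independent masking, we have not determined the exact order. It lies between $\tau^4$ and $\tau^3$ for unrestricted phrase length, and between $\tau^3$ and $\tau^2$ for any fixed $q\ge3$. Our numerical constants are not optimized, so Theorem 4 describes how the required sample size scales and is not a practical prescription for it. Finally, our mask leaves a gap where a word is lost. Deleting the word and joining its neighbors creates new phrases, and is not covered.

## APPENDIX A: PROOF OF THEOREM 1

We first establish three lemmas. An event is called *decreasing* if it is preserved when mask coordinates are changed from 1 to 0. A stationary two-state chain is reversible, so the reversed mask also satisfies (A1).

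**Lemma 1.** *Assume (A1).*

*(a) Given any collection of the other coordinates, $Z_t=0$ has conditional probability at least $\tau/2$.*

*(b) If $D$ is a decreasing event determined by $(Z_s)_{s>t}$, then for $t'\ge t$,*
$$\Pr(D\mid Z_t=\dots=Z_{t'}=1)\le\Pr(D\mid Z_t=1)\le\Pr(D\mid Z_t=0).$$

*Proof.* (a) By averaging, it suffices to condition on all other coordinates, and hence on the two neighbors. When these include no zero, one zero, or two zeros, the probability is, respectively,
$$\frac{\tau(1-\eta)}{\tau(1-\eta)+\theta^2}\ge\frac\tau2,\qquad \frac{\eta}{\eta+\theta}\ge\tau,\qquad \frac{\eta^2}{\eta^2+(1-\eta)\tau}\ge\eta .$$

(b) Generate each transition from an independent uniform variable, moving to 0 when it falls below $\tau$ (from state 1) or below $\eta$ (from state 0). Since $\tau\le\eta$, copies driven by the same variables stay ordered. By the Markov property, the first conditioning amounts to holding one copy at 1 until time $t'$. ∎

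**Lemma 2.** *Let $F_k$ be events, indexed by a finite set of integers, such that $\Pr(F_k\cap F_{k'})\le\theta^{k'-k}\Pr(F_k)$ for $k<k'$. Then, for real $a_k$,*
$$E\Big\{\sum_ka_k\mathcal I(F_k)\Big\}^2\le K\sum_ka_k^2\Pr(F_k).$$

*Proof.* Also $\Pr(F_k\cap F_{k'})\le\Pr(F_{k'})$. The geometric mean of the two bounds gives $\Pr(F_k\cap F_{k'})\le\rho^{|k-k'|}\{\Pr(F_k)\Pr(F_{k'})\}^{1/2}$. Expand the square, and use $2|ab|\le a^2+b^2$ and $\sum_{m\in\mathbb Z}\rho^{|m|}=K$. ∎

The third lemma is the main step. It will be applied to the text read backward from a fixed position.

Let $y_1\cdots y_j$ be a sequence of words, continued to an infinite sequence by distinct new words. Let $z_1=1$, and let $(z_k)_{k\ge2}$ be a stationary chain as in (A1). Let $R$ be the length of the initial run of ones in $z$. For $s\ge2$, the *match length* $L_s$ is the largest $m\ge0$ such that
$$y_{s+i-1}=y_i\quad\text{and}\quad z_{s+i-1}=1\qquad\text{for }1\le i\le m.$$
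Put $M=\max_{s\ge2}L_s$, which is less than $j$. Given real numbers $b_\ell$, with $b_\ell=0$ for $\ell>j$, define
$$g(z)=\sum_{M<\ell\le R}b_\ell .$$

**Lemma 3.** *In this setting,*
$$\sum_\ell b_\ell^2\Pr(M<\ell\le R)\le96\,\tau^{-2}E(g^2).$$

*Proof.* We express each $b_\ell$ with $M<\ell\le R$ through values of $g$ at masks with one or two additional zeros.

**(1) The cost of additional zeros.** Let $z^t$ and $z^{s,t}$ be obtained from $z$ by setting the indicated coordinates to zero. Put
$$G_r=g(z^{r+1}),\qquad U=\sum_{r=1}^RG_r^2,\qquad V=\sum_{2\le s<t\le R}g(z^{s,t})^2 .$$
By Lemma 1(a), $E\phi(z^t)\le(2/\tau)E\{\phi(z)\mathcal I(z_t=0)\}$ for any $\phi\ge0$ and $t\ge2$.

If $r\le R$, the first zero of $z^{r+1}$ is at $r+1$. Apply the inequality to $\phi=g^2\mathcal I(R=r)$ and sum over $r$. If $s<t\le R$, the first two zeros of $z^{s,t}$ are at $s$ and $t$. Apply the inequality twice to $g^2$ times the indicator that the first two zeros are at $s$ and $t$, and sum over $s<t$. In both sums the events are disjoint, so
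$$E(U)\le2\tau^{-1}E(g^2),\qquad E(V)\le4\tau^{-2}E(g^2).\tag{A.1}$$

**(2) Links.** Let $\kappa_r$ be the length of the longest prefix of $y$ that occurs within positions $[2,r]$ of $y$, with $\kappa_1=0$. These numbers are deterministic and bounded. They satisfy $\kappa_r<r$ and $\kappa_r-\kappa_{r-1}\in\{0,1\}$.

Put $W_t=\max_{s>t}L_s$ and $B(r)=\sum_{\ell\le r}b_\ell$. For $1\le r\le R$, the mask $z^{r+1}$ has initial run $r$ and longest match
$$m_r=\max(\kappa_r,W_{r+1})\le M .$$
Therefore
$$G_r=B(r)-B(m_r)\qquad\text{whenever }m_r\le r.\tag{A.2}$$

For each $k\ge2$ with $\kappa_k=\kappa_{k-1}+1$, define
$$F_k=\{R\ge k,\ W_k<\kappa_k\},\qquad \gamma_k=b_k-b_{\kappa_k}.$$
Call $k$ a *link* if $F_k$ is defined and occurs. For a link, $m_k=\kappa_k$ and $m_{k-1}=\kappa_k-1$, so (A.2) gives $\gamma_k=G_k-G_{k-1}$. Hence $\sum_k\gamma_k^2\mathcal I(F_k)\le4U$.

The event $\{W_k<\kappa_k\}$ is decreasing and determined by $(z_s)_{s>k}$. For $k<k'$, Lemma 1(b) gives
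$$\Pr(F_k\cap F_{k'})\le\Pr(R\ge k')\Pr(W_k<\kappa_k\mid R\ge k')\le\theta^{k'-k}\Pr(F_k).$$
By Lemma 2 and (A.1),
$$E\Big\{\sum_k|\gamma_k|\mathcal I(F_k)\Big\}^2\le\frac4\tau\cdot4E(U)\le32\,\tau^{-2}E(g^2).\tag{A.3}$$

**(3) Paths.** Fix $z$. Starting from each $\ell\in(M,R]$, move from $k$ to $\kappa_k$ as long as $k$ is a link. The path decreases, and ends at some $e\ge1$ that is not a link. Thus $b_\ell$ equals $b_e$ plus the sum of $\gamma_k$ over the links on the path.

The map $k\mapsto\kappa_k$ is injective on links. Its values are at most $M$, whereas all starting points exceed $M$. Consequently, different paths are disjoint, and
$$\sum_{M<\ell\le R}b_\ell^2\le2\Big\{\sum_k|\gamma_k|\mathcal I(F_k)\Big\}^2+2\sum_eb_e^2,\tag{A.4}$$
where $e$ runs over the distinct endpoints.

**(4) Endpoints.** Let $e$ be an endpoint, so that $e\le R$. There are two cases.

*Case 1: $W_{e+1}\ge e$.* Then $e\le M$, so $e$ is not a starting point, and $e=\kappa_k$ for a link $k$. Since $W_k<e$ and $\kappa_{k-1}<e$, every $s'\ge2$ with $L_{s'}\ge e$ satisfies
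$$s'\le k\le s'+e-1.$$
Let $s$ be the smallest such index exceeding $e+1$, and put $t=s+e-1$. The mask equals one on $[1,k]$ and on $[s,t]$, so $e+1<t\le R$.

Consider the window $[s',s'+e-1]$ of any $s'\ge2$ with $L_{s'}\ge e$. If $s'\le e+1$, it contains $e+1$. Otherwise $s\le s'\le k\le t$, and it contains $t$. So $z^{e+1,t}$ has no match of length $e$, while its match at $s$ has length exactly $e-1$. Its initial run is $e$. Hence
$$b_e=g(z^{e+1,t}).$$

*Case 2: $W_{e+1}<e$.* Then $m:=m_e<e$, and $G_e=B(e)-B(m)$. If $e=1$, this says $b_1=G_1$. Let $e\ge2$, and compare $m$ with $m_{e-1}=\max(\kappa_{e-1},W_e)$.

- The inequality $m_{e-1}<m$ is impossible. Since $W_{e+1}\le W_e$, it would give $\kappa_e>\max(\kappa_{e-1},W_e)$, making $e$ a link.
- If $m_{e-1}=m$, then (A.2) gives $b_e=G_e-G_{e-1}$.
- If $m_{e-1}>m$, then $L_{e+1}>m$, because $\kappa_{e-1}\le m$ and $W_{e+1}\le m$. Therefore $t:=e+1+m\le R$. In $z^{e,t}$, the initial run is $e-1$, the match at $e+1$ has length exactly $m$, and no match is longer. Thus $g(z^{e,t})=B(e-1)-B(m)$, and $b_e=G_e-g(z^{e,t})$.

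Each $G_r$ is used only by the endpoints $r$ and $r+1$. Each $g(z^{s,t})$ is used only by $s-1$ in Case 1 and by $s$ in Case 2. It follows that
$$\sum_eb_e^2\le4U+3V.$$
Take expectations in (A.4), and use (A.1) and (A.3). The resulting constant is $64\tau^{-2}+16\tau^{-1}+24\tau^{-2}$, which is at most $96\tau^{-2}$ because $\tau\le1/2$. ∎

*Proof of Theorem 1.* Put $f=\sum_u\beta_u(1-X_u)$ and $\mathcal G_t=\sigma(Z_s:s\le t)$. Let $T_u$ be the last position of the first intact occurrence of $u$, with $T_u=\infty$ if there is none. Define
$$h_u(t)=\Pr\{u\text{ has no intact occurrence within }(t,N]\mid Z_t=0\},$$
which equals one for $t\ge N$. The argument has three steps.

**(1) Localize the variance.** For $1\le j\le N$, on the event $Z_{j+1}=0$,
$$E(f\mid\mathcal G_{j+1})=\sum_u\beta_u\mathcal I(T_u>j)h_u(j+1).$$
The values of this expression at $Z_j=0$ and at $Z_j=1$ differ by
$$\psi_j=\sum_u\beta_uh_u(j+1)\,\mathcal I(T_u=j)\big|_{Z_j=1},$$
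which is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, each of the outcomes $(Z_j,Z_{j+1})=(0,0)$ and $(1,0)$ has probability at least $\tau\eta$. Hence
$$\operatorname{var}\{E(f\mid\mathcal G_{j+1})\mid\mathcal G_{j-1}\}\ge\tau\eta\,\psi_j^2/2.$$
The expectation of the left side is the sum of the second moments of two consecutive increments of the martingale $E(f\mid\mathcal G_t)$. Summing over $j$ counts each increment at most twice, so
$$\operatorname{var}(f)\ge\frac{\tau\eta}4\sum_{j=1}^NE(\psi_j^2).\tag{A.5}$$

**(2) Separate the terms ending at one position.** Fix $j$. Set $y_k=x_{j+1-k}$ for $1\le k\le j$, and $z_k=Z_{j+1-k}$ for $k\ge2$. The terms that can have $T_u=j$ are $u_\ell=x_{j-\ell+1}\cdots x_j$ with $\ell\le j$.

When $Z_j=1$, the occurrence of $u_\ell$ ending at $j$ is intact exactly when $\ell\le R$. No earlier occurrence is intact exactly when $M<\ell$. Thus $\psi_j=g(z)$ with $b_\ell=\beta_{u_\ell}h_{u_\ell}(j+1)$, and
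$$\Pr(T_{u_\ell}=j)\le\Pr(M<\ell\le R).$$
Lemma 3 and (A.5) now give
$$\operatorname{var}(f)\ge\lambda_0\sum_u\beta_u^2H_u,\qquad\text{where }H_u=\sum_{j=1}^N\Pr(T_u=j)\,h_u(j+1)^2.\tag{A.6}$$

**(3) Show that $H_u\ge\operatorname{var}(X_u)$.** Put $a_j=\Pr(T_u>j)$, so that $a_0=1$ and $a_N=\Pr(X_u=0)>0$. If $X_u=0$, then $T_u>j$ and there is no intact occurrence within $(j+1,N]$. Conditioning on $\mathcal G_{j+1}$ and using Lemma 1(b), we obtain $a_N\le a_jh_u(j+1)$. Therefore
$$H_u\ge a_N^2\sum_{j=1}^N\frac{a_{j-1}-a_j}{a_j^2}\ge a_N^2\sum_{j=1}^N\Big(\frac1{a_j}-\frac1{a_{j-1}}\Big)=a_N(1-a_N)=\operatorname{var}(X_u).$$
Together with (A.6), this proves (1). ∎

## APPENDIX B: PROOFS OF THEOREMS 2–4

*Proof of Theorem 2.* Let $k=\lceil1/(4\tau)\rceil$ and $N=4k<1/\tau+4$. Let $x=abab\cdots ab$ have length $N$. Put
$$\phi_m=\max(k-|m-3k|,0),\qquad B_m=(-1)^m\phi_m,\qquad \beta_u=B_{|u|}-B_{|u|-1}.$$
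Then $\beta_u=0$ for $|u|\le2k$.

Let $m$ be the length of the longest run of retained words. If $m\le2k$, then $\sum_u\beta_uX_u=0$. If $m>2k$, all other runs are shorter than $2k$. The longest run contains exactly two terms of each length below $m$, and one of length $m$. Hence
$$\sum_u\beta_uX_u=2B_{m-1}+(B_m-B_{m-1})=(-1)^m(\phi_m-\phi_{m-1}).$$
This lies in $[-1,1]$, so $\operatorname{var}(\sum_u\beta_uX_u)\le1$.

Now let $u$ be the prefix of $x$ of length $m$, where $3k<m\le4k$. Then $|\beta_u|=2(4k-m)+1$, and the squares of these $k$ numbers sum to $k(4k^2-1)/3\ge k^3$.

The term $u$ is present if nothing is masked. This has probability at least $\theta^{N-1}/2\ge1/64$, since $\theta^{1/\tau}\ge1/4$ and $\theta\ge1/2$. Every occurrence of $u$ contains the positions $[k+1,3k]$. So $u$ is absent with probability at least $1-\theta^{2k}\ge1-e^{-1/2}>1/3$. Therefore
$$\sum_u\beta_u^2\operatorname{var}(X_u)\ge k^3/192\ge\tau^{-3}/12288,$$
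and the theorem holds with $C=12288$. ∎

*Proof of Theorem 3.* We use the notation of the proof of Theorem 1. The mask coordinates are now independent.

**(1) Compute the martingale increments.** Let $J=[i,j]$ be an occurrence of $u$, and let $t\in J$. Let $F_{J,t}\in\mathcal G_{t-1}$ be the event that $T_u=j$ holds once $Z_t,\dots,Z_j$ are set to one. Define
$$c_{J,t}=\Pr\{Z_{t+1}=\dots=Z_j=1,\text{ and }u\text{ has no intact occurrence within }(t,N]\}.$$
Changing $Z_t$ changes $X_u$ exactly when, with $Z_t=1$, the first intact occurrence contains $t$ and none lies within $(t,N]$. Hence
$$E(X_u\mid\mathcal G_t)-E(X_u\mid\mathcal G_{t-1})=(Z_t-\theta)\sum_{J\ni t}c_{J,t}\,\mathcal I(F_{J,t}),\tag{B.1}$$
where $J$ runs over the occurrences of $u$.

For fixed $u$ and $t$, the events $F_{J,t}$ are disjoint. Indeed, if $F_{J,t}$ occurs, then filling in a later occurrence from $t$ onward also makes $J$ intact. Therefore
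$$\operatorname{var}(X_u)=\sum_J\sum_{t\in J}w_{J,t},\qquad w_{J,t}=\tau\theta\,c_{J,t}^2\Pr(F_{J,t}).\tag{B.2}$$
By independence, $\Pr(F_{J,t})=\theta^{-(j-t+1)}\Pr(T_u=j)$, and $c_{J,t}\le\theta c_{J,t+1}$ for $t<j$. It follows that
$$w_{J,t}\le\theta\,w_{J,t+1}\quad(t<j),\qquad w_{J,j}=\tau\Pr(T_u=j)h_u(j)^2.\tag{B.3}$$

**(2) Bound the smallest eigenvalue.** We have $h_u(j)\le h_u(j+1)$. So (B.2) and (B.3) give $\operatorname{var}(X_u)\le(1-\theta^q)H_u$ for $|u|\le q$. Insert this in (A.6).

**(3) Bound the largest eigenvalue.** Write $\beta_J$ for the coefficient of the term occupying $J$, and put
$$Q_{t,j}=\sum_{i\le t}\beta_{[i,j]}\,c_{[i,j],t}\,\mathcal I(F_{[i,j],t}).$$
By (B.1) and the Cauchy–Schwarz inequality,
$$\operatorname{var}\Big(\sum_u\beta_uX_u\Big)=\tau\theta\sum_tE\Big(\sum_{j\ge t}Q_{t,j}\Big)^2\le\frac{\tau\theta}{1-\rho}\sum_{t\le j}\rho^{-(j-t)}E(Q_{t,j}^2).$$

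For fixed $t$ and $j$, the event $F_{[i,j],t}$ is the intersection of $\{Z_i=\dots=Z_{t-1}=1\}$ with a decreasing event determined by $(Z_s)_{s<i}$. Forcing more coordinates to one cannot make the latter event more likely. So for $i'<i$,
$$\Pr(F_{[i,j],t}\cap F_{[i',j],t})\le\theta^{i-i'}\Pr(F_{[i,j],t}).$$
Lemma 2, with index $t-i$, yields
$$\operatorname{var}\Big(\sum_u\beta_uX_u\Big)\le\frac K{1-\rho}\sum_{J=[i,j]}\beta_J^2\sum_{t\in J}\rho^{-(j-t)}w_{J,t}.\tag{B.4}$$

By (B.3), $w_{J,j-m}=\theta^m\omega_m$, where $\omega_m$ is nonnegative and nonincreasing, with $\omega_m=0$ for $m\ge|J|$. Such a sequence satisfies
$$\sum_m\rho^m\omega_m\le(1+\rho)\sum_m\theta^m\omega_m.$$
Indeed, it is a nonnegative combination of indicators of sets $\{0,\dots,r-1\}$, and for these the inequality reads $1-\rho^r\le1-\theta^r$. By (B.2), the right side of (B.4) is thus at most $K^2\sum_u\beta_u^2\operatorname{var}(X_u)$.

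**(4) Show that $K^2$ is the supremum.** Let $x$ consist of $N$ distinct words. Keep the $m^2$ terms occupying $[i,j]$ with $i\le m$ and $j>N-m$. Two such intervals $J=[i,j]$ and $J'=[i',j']$ have covariance $\theta^{|J\cup J'|}-\theta^{|J|+|J'|}$. As $N\to\infty$, their correlation tends to $\rho^{|i-i'|+|j-j'|}$. The Rayleigh quotient of the constant vector therefore tends to
$$\Big(m^{-1}\sum_{i,i'\le m}\rho^{|i-i'|}\Big)^2,$$
which tends to $K^2$ as $m\to\infty$. ∎

*Proof of Theorem 4.* Let $\boldsymbol X_i=(X_{iu})_u$, with sample mean $\bar{\boldsymbol X}$. Define
$$\hat\Sigma=n^{-1}\sum_i\boldsymbol X_i\boldsymbol X_i^\top-\bar{\boldsymbol X}\bar{\boldsymbol X}^\top,\qquad \Sigma=n^{-1}\sum_iE(\boldsymbol X_i\boldsymbol X_i^\top)-E(\bar{\boldsymbol X})E(\bar{\boldsymbol X})^\top .$$
By Theorem 1,
$$\Sigma\succeq n^{-1}\sum_i\operatorname{cov}(\boldsymbol X_i)\succeq\lambda_0\operatorname{diag}(v_u).$$

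By Hoeffding's inequality, all averages $n^{-1}\sum_iX_{iu}X_{iu'}$ are within $\epsilon_n$ of their means, except with probability $2p^2\exp(-2n\epsilon_n^2)\le\alpha$. The case $u=u'$ covers the column means. So on this event, each entry of $\hat\Sigma-\Sigma$ is at most $3\epsilon_n$ in absolute value.

Each centered column has squared norm at most $n/4$. By (A2) and a union bound,
$$\max_u\Big|n^{-1}\sum_i(X_{iu}-\bar X_u)\varepsilon_i\Big|\le\mu/2,$$
except with probability $2p\exp\{-n\mu^2/(2\sigma^2)\}=\alpha$.

Work on the intersection of these two events. Let $\Delta=\hat\beta-\beta$, and let $\Delta_1$ and $\Delta_0$ be its restrictions to $\mathcal F_1$ and to the complement. Comparing the objective at $\hat\beta$ and at $\beta$, with the intercept optimized in each case, gives
$$\Delta^\top\hat\Sigma\Delta\le3\mu\|\Delta_1\|_1-\mu\|\Delta_0\|_1.$$
Hence $\|\Delta\|_1\le4\sqrt s\,\|\Delta_1\|_2$, and
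$$3\mu\sqrt s\,\|\Delta_1\|_2\ge\Delta^\top\hat\Sigma\Delta\ge(\lambda_0v-48s\epsilon_n)\|\Delta_1\|_2^2\ge\tfrac12\lambda_0v\|\Delta_1\|_2^2 .$$
Thus $\|\Delta\|_1\le24\mu s/(\lambda_0v)\le\xi$. Every coordinate of $\Delta$ is then at most $\xi$ in absolute value, which gives the selection statement. ∎
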